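\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}[theorem]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\law}{law}

\title{Score Based Generation as Gradient Flow:\\ A Proof by Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short proof of the theorem of Ghimire et al.\ that the
reverse SDE of a score-based generative model is the Wasserstein gradient flow of
$-\KL(\cdot\|\pi)$. The original argument takes a formal limit in a splitting
scheme. The familiar shortcut, matching two Fokker--Planck equations, becomes a
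proof only after a uniqueness theorem is added. Can both be avoided? We show that a
change of variables and It\^o's formula are enough. They bound the law of the sample
by the gradient flow, and two probability measures that are ordered must be equal.
The argument puts no growth or integrability condition on the score or on
$\nabla\log\pi$. It also covers the forward process and every choice of reverse
variance.
\end{abstract}

\section{Introduction}

Score-based (or diffusion) models turn a data distribution $\rho$ into a noise
distribution $\pi$, and generate samples by undoing this process
\citep{ho,song}. \citet{ghimire} described both stages geometrically. Adding noise
descends $\KL(\cdot\|\pi)$ in Wasserstein space (their Theorem~1). Generation climbs
back along the same path, as the gradient flow of $-\KL(\cdot\|\pi)$ (their
Theorem~2, the main result).

What does it take to prove the second statement? A well-known line of calculus shows
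that the gradient flow solves the Fokker--Planck equation of the reverse SDE. The
real work is to show that this solution is the law of the sample. The drift contains
the score, which is unbounded and need not be globally Lipschitz, and a
Fokker--Planck equation with smooth drift can have several probability solutions
\citep[Chapter~9]{bkrs}.

In this work, we replace that step by an inequality. With the noise held fixed, the
sampler is an ODE, so the density of its output is given by a change of variables.
When we trace the sample backwards, this expression is a positive local martingale
that starts at the density of the gradient flow. Its mean is therefore at most that
density. Both densities have mass one, so they agree. Our contributions are the
following.
\begin{enumerate}
\item We prove both theorems, in both directions, from one short proposition. Its
proof uses Liouville's formula, It\^o's formula and the fact that a bounded local
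martingale has constant mean.
\item We make the endpoints precise. Generation runs from $\pi$ to $\rho$ under the
premise of \citet{ghimire} that the forward process ends at $\pi$. For DDPM we
determine when this premise holds, and show that it cannot be dropped.
\item As a supplement, we show that the reverse SDE has a solution whenever the
forward SDE has one with smooth positive densities.
\end{enumerate}
The proof of the main theorem is entirely in Sections~\ref{sec:forward}
and~\ref{sec:reverse}. The appendix holds the supplementary proofs.

\section{Related Works}

The gradient flow structure of the forward equation is due to \citet{jko}. The
reverse SDE goes back to \citet{anderson}, with rigorous time reversal theorems by
\citet{follmer}, \citet{hp} and \citet{ccgl}. \citet{fj} and \citet{kst} relate time
reversal to entropy dissipation and gradient flows.

The shortest derivation in use rewrites diffusion as transport \citep{nelson,song}
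and matches equations. \citet{yao} give a recent account in Wasserstein language.
\citet{tang} present this derivation as a heuristic, and \citet{mucke} complete it by
assuming uniqueness. To prove uniqueness one can use PDE methods \citep{bkrs} or a
superposition principle \citep{trevisan,brs}. \citet{cont} studies the corresponding
question for the probability flow ODE.

The work closest to our proof is \citet{huang}. They obtain the density formula in
eq.~\eqref{eq:density} below by applying the Feynman--Kac theorem to the
Fokker--Planck equation, and they interpret it as a mixture of ODE flows, one for
each noise path. Formulas of this type belong to the theory of stochastic flows
\citep{kunita,ci,lions}. It is also a classical principle that a diffusion gives the
minimal nonnegative solution of its forward equation. We claim none of these ideas.
Our point is that the theorem needs only the mixture formula and \emph{one side} of
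Feynman--Kac, and that each takes a few lines and no growth assumption.

\section{Preliminaries}

\subsection{Notations}

We work on $\R^d$ and use one symbol for a measure and its density. The density $\pi$
is positive and $C^2$. A \emph{regular curve} on a time interval $I$ is a family of
positive probability densities $\mu_t$ such that $\mu$, $\partial_t\mu$, $\nabla\mu$
and $\nabla^2\mu$ are continuous on $I\times\R^d$. This is the smoothness needed to
read the equations of \citet{ghimire} pointwise. For probability measures,
\[
\TV(\nu,\mu)=\sup_A\big(\nu(A)-\mu(A)\big)
=\sup_{0\le\phi\le1}\int\phi\,d(\nu-\mu).
\]

\subsection{Wasserstein Gradient Flow}

We use the definition of \citet{ghimire}. The (accelerated) gradient flow of
$\mathcal F$ at speed $\beta_t$ is the continuity equation
\begin{equation}\label{eq:cont}
\partial_t\mu_t+\dv(\mu_tv_t)=0
\end{equation}
with $v_t=-\beta_t\nabla\mathcal F'(\mu_t)$, where $\mathcal F'$ is the first
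variation. For $\mathcal F=\pm\KL(\cdot\|\pi)$ this velocity is
$v_t=\mp\beta_t\nabla\log(\mu_t/\pi)$.

\subsection{Score Based Generative Model}

Let $\beta$ be positive and continuous on $[0,T)$. With $f=\beta_t\nabla\log\pi$ and
$g_t^2=2\beta_t$, the forward process is a solution of
\begin{equation}\label{eq:for}
dX_t=\beta_t\nabla\log\pi(X_t)\,dt+\sqrt{2\beta_t}\,dW_t,\qquad X_0\sim\rho .
\end{equation}
We assume that its laws $p_t$ form a regular curve for $t>0$. For DDPM, where
$\pi=\mathcal N(0,I_d)$, this holds for every $\rho$ (Appendix~\ref{app:ddpm}).

Put $\tau=T-t$ and $\bar\beta_\tau=\beta_{T-\tau}$. The reverse SDE built from the
score of a regular curve $\mu$ has drift $-f+g^2\nabla\log\mu_\tau$, that is,
\begin{equation}\label{eq:rev}
dY_\tau=\bar\beta_\tau\nabla\log\frac{\mu_\tau^2}{\pi}(Y_\tau)\,d\tau
+\sqrt{2\bar\beta_\tau}\,dW_\tau,\qquad \tau\in I .
\end{equation}
We take $I=[0,T)$ when the assumptions above hold up to and including $t=T$. We also
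allow $I=(0,T)$, so that $\beta$ may blow up at $T$. In that case, initial laws at
$\tau=0$, and likewise $p_T$, are understood as limits in total variation.

\subsection{Freezing the Noise}

Both SDEs have the form
\begin{equation}\label{eq:sde}
dY_t=b(t,Y_t)\,dt+dN_t,\qquad dN_t=\sqrt{2a_t}\,dW_t,
\end{equation}
with $a\ge0$, $b$ and $\nabla b$ continuous. A \emph{solution} on $I$ is a continuous
$\R^d$-valued process that satisfies the integral form of eq.~\eqref{eq:sde}, with
each $Y_s$ independent of the later increments of $N$.

For a fixed noise path, $z=Y-N$ solves the ODE $\dot z=b(t,z+N_t)$. Let
$\Phi_{s,t}(x)$ be the position $Y_t$ of the path with $Y_s=x$, for either order of
$s$ and $t$. By basic ODE theory \citep[Chapter~V]{hartman}, it is defined on the
open set where the path does not escape to infinity between $s$ and $t$, and there it
depends continuously on $s$, $x$ and the noise. The map $\Phi_{s,t}$ is $C^1$, its
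inverse is $\Phi_{t,s}$, and Liouville's formula holds:
\begin{equation}\label{eq:liouville}
\det\nabla\Phi_{s,t}(x)=\exp\int_s^t(\dv b)\big(u,\Phi_{s,u}(x)\big)\,du .
\end{equation}
For $s<t$, let $K_{s,t}(x,A)$ be the probability that $\Phi_{s,t}(x)$ is defined and
lies in $A$, and write $\nu K_{s,t}=\int K_{s,t}(x,\cdot)\,\nu(dx)$. By independence,
the laws $\nu_t$ of any solution satisfy $\nu_t=\nu_sK_{s,t}$.

\section{Adding Noise as Gradient Descent}\label{sec:forward}

We begin with the proposition that does all the work. It connects the SDE to a
continuity equation.

\begin{proposition}[Comparison]\label{prop:main}
Let $\mu$ be a regular curve on $I$, and put $v=b-a\nabla\log\mu$.
\begin{enumerate}
\item[(i)] If eq.~\eqref{eq:sde} has a solution with laws $\mu_t$, then
eq.~\eqref{eq:cont} holds.
\item[(ii)] If eq.~\eqref{eq:cont} holds, then $\mu_sK_{s,t}\le\mu_t$ for all $s<t$
in $I$. Consequently, the laws $\nu_t$ of any solution satisfy
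$\TV(\nu_t,\mu_t)\le\TV(\nu_s,\mu_s)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\mu\nabla\log\mu=\nabla\mu$, the left side of eq.~\eqref{eq:cont} is the
continuous function
\begin{equation}\label{eq:residual}
R=\partial_t\mu+\dv(\mu b)-a\Delta\mu .
\end{equation}

(i) For $\phi\in C_c^\infty$, It\^o's formula gives
$\int\phi\,d(\mu_t-\mu_s)=\int_s^t\!\int(b\cdot\nabla\phi+a\Delta\phi)\,d\mu_u\,du$.
Integrating by parts, $\int_s^t\!\int\phi R\,dx\,du=0$. Hence $R=0$.

(ii) Let $h=t-s$. Follow the path backwards from a point $y$ at time $t$, and set
\[
Z_r=\Phi_{t,t-r}(y),\qquad
J_r=\exp\Big(-\int_0^r(\dv b)(t-u,Z_u)\,du\Big),\qquad
M_r=\mu_{t-r}(Z_r)\,J_r .
\]
Let $S$ be the event that $Z$ is defined on all of $[0,h]$. By
eq.~\eqref{eq:liouville}, $J_h$ is the Jacobian of $\Phi_{s,t}^{-1}$ at $y$. So, for
fixed noise, the image of $\mu_s$ under $\Phi_{s,t}$ has density $M_h\mathbf 1_S$ at
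$y$. Averaging over the noise gives the density
\begin{equation}\label{eq:density}
(\mu_sK_{s,t})(y)=\E[M_h;\,S].
\end{equation}

Now fix $y$. We have $dZ_r=-b(t-r,Z_r)\,dr+d\hat N_r$ with $\hat N_r=N_{t-r}-N_t$.
The process $\hat N$ has independent centered Gaussian increments, with covariance
$2a_{t-r}I_d\,dr$, and $Z$ is adapted to it. It\^o's formula gives
\begin{equation}\label{eq:ito}
dM_r=-J_r\,R(t-r,Z_r)\,dr+J_r\nabla\mu_{t-r}(Z_r)\cdot d\hat N_r ,
\end{equation}
and $R=0$ by assumption. Let $\theta_n=\inf\{r:|Z_r|\ge n\}$. Stopped at $\theta_n$,
the positive local martingale $M$ is bounded on $[0,h]$, so
\[
\mu_t(y)=M_0=\E[M_{h\wedge\theta_n}]\ \ge\ \E[M_h;\,\theta_n>h].
\]
The events $\{\theta_n>h\}$ increase to $S$. By eq.~\eqref{eq:density}, this proves
$\mu_sK_{s,t}\le\mu_t$. Finally, for every Borel set $A$,
\[
\nu_t(A)-\mu_t(A)\le\int K_{s,t}(x,A)\,(\nu_s-\mu_s)(dx)\le\TV(\nu_s,\mu_s).
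\qedhere
\]
\end{proof}

Each theorem now amounts to computing $v$.

\begin{theorem}\label{thm:forward}
The laws $p_t$ of the forward process are a gradient flow of $\KL(\cdot\|\pi)$ at
speed $\beta_t$. They are the only regular such flow on $(0,T)$ that tends weakly to
$\rho$ as $t\downarrow0$.
\end{theorem}

The first assertion is Proposition~\ref{prop:main}(i) with $a=\beta$ and
$b=\beta\nabla\log\pi$, since then $v=-\beta\nabla\log(p/\pi)$. The second follows by
letting $s\downarrow0$ in part (ii). It is not used below, and the details are in
Appendix~\ref{app:forward}.

\section{Generation as Gradient Ascent}\label{sec:reverse}

We now come to the main theorem.

\begin{theorem}\label{thm:reverse}
Let $\mu$ be a regular curve on $I$, and let $Y$ solve the reverse SDE in
eq.~\eqref{eq:rev} with initial law $\mu_0$. Then
\[
Y_\tau\sim\mu_\tau\ \text{ for all }\tau\in I
\quad\Longleftrightarrow\quad
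\mu\text{ is a gradient flow of }-\KL(\cdot\|\pi)\text{ at speed }\bar\beta_\tau .
\]
Both statements hold for $\mu_\tau=p_{T-\tau}$. In particular, if $p_T=\pi$, the laws
of the reverse SDE started from $\pi$ are a gradient flow of $-\KL(\cdot\|\pi)$ that
starts at $\pi$ and tends weakly to $\rho$ as $\tau\uparrow T$.
\end{theorem}

\begin{proof}
Here $a=\bar\beta$ and $b=\bar\beta\nabla\log(\mu^2/\pi)$, so
\[
v=\bar\beta\,\nabla\log\frac{\mu^2}{\pi}-\bar\beta\,\nabla\log\mu
=\bar\beta\,\nabla\log\frac{\mu}{\pi},
\]
which is the velocity of the gradient flow of $-\KL(\cdot\|\pi)$.
Proposition~\ref{prop:main}(i) gives ``$\Rightarrow$''. For ``$\Leftarrow$'', part
(ii) says that $\TV(\law Y_\tau,\mu_\tau)$ is nonincreasing, and it starts at zero.

By Theorem~\ref{thm:forward}, $p$ solves eq.~\eqref{eq:cont} with velocity
$-\beta\nabla\log(p/\pi)$. Reversing time changes the sign of the velocity, so
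$\mu_\tau=p_{T-\tau}$ is a gradient flow of $-\KL(\cdot\|\pi)$. It starts at $p_T$,
and it tends weakly to $\rho$ because $X$ has continuous paths.
\end{proof}

\begin{remark}
The score in eq.~\eqref{eq:rev} can be read in two ways, and both are covered. If it
is the score of the sample's own law, ``$\Rightarrow$'' applies. If it is supplied in
advance by the forward process, as in a perfectly trained model, ``$\Leftarrow$''
applies.
\end{remark}

\section{Consequences and Discussion}

\subsection{In what sense is the proof simpler?}

\citet{ghimire} split the functional in two, take an explicit step for one part and a
JKO step for the other, identify the JKO step with Gaussian noise, and send the step
size to zero. The identification holds only to first order in the step size, and the
limit is taken formally. Our proof has no discretization, so neither issue arises.

If ``equivalent'' is taken to mean only that two PDEs coincide, then
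eq.~\eqref{eq:residual} is the whole argument. That line is known, and we do not
shorten it. The gain is in the statement about the SDE. There, the usual proofs call
on a uniqueness, superposition or time reversal theorem, and must then check its
global hypotheses. Proposition~\ref{prop:main}(ii) replaces both the theorem and the
check.

The shortest complete alternative we know is Doob's $h$-transform. It reweights a
stationary Langevin diffusion by the martingale $\mu_\tau/\pi$ (compare
\citealp{fj}). This needs Girsanov's theorem, and it needs the invariance of $\pi$,
which is itself the case $\mu\equiv\pi$ of Theorem~\ref{thm:reverse}. Our proof of
the theorem needs neither. The $h$-transform does also construct a solution, a
question we turn to next.

\subsection{Does the reverse SDE have a solution?}

Like the original statement, Theorem~\ref{thm:reverse} describes a solution of the
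reverse SDE. This hides no assumption on the model.

\begin{proposition}[Existence]\label{prop:exist}
For $\mu_\tau=p_{T-\tau}$, eq.~\eqref{eq:rev} has a solution on $I$ with laws
$\mu_\tau$.
\end{proposition}

The proof is in Appendix~\ref{app:exist}. For DDPM with data of finite second moment,
it follows directly from $\mu_sK_{s,t}\le\mu_t$. For arbitrary $\pi$ we use
Girsanov's theorem, and this is its only use in the paper.

\subsection{Does generation really start at $\pi$?}\label{sec:endpoint}

\citet{ghimire} take $p_T=\pi$ as given. Consider DDPM and put
$c_t=\exp(-\int_0^t\beta)$. If $\int_0^T\beta=\infty$, then $p_T=\pi$ for every
$\rho$, and Theorem~\ref{thm:reverse} gives exactly their endpoints. If
$\int_0^T\beta<\infty$, then $p_T=\pi$ only when $\rho=\pi$
(Appendix~\ref{app:ddpm}).

In the second case the exact starting law is $p_T$, and $\pi$ cannot be substituted
for it. Take $\beta$ continuous on $[0,T]$ and $\rho=\mathcal N(m,I_d)$ with $m\ne0$,
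so that $p_t=\mathcal N(c_tm,I_d)$. By eq.~\eqref{eq:rev}, the process
$D_\tau=Y_\tau-c_{T-\tau}m$ solves
$dD=-\bar\beta D\,d\tau+\sqrt{2\bar\beta}\,dW$. Starting from $Y_0\sim\pi$ therefore
gives
\[
Y_T\sim\mathcal N\big((1-c_T^2)m,\,I_d\big)\ne\rho .
\]
In general, Proposition~\ref{prop:main}(ii) recovers the usual bound on this
initialization error, $\TV(\law Y_\tau,p_{T-\tau})\le\TV(\pi,p_T)$.

\subsection{Can the reverse variance be changed?}

For $\alpha\ge0$, take $a=\alpha\bar\beta$ and
$b=\bar\beta\nabla\log(\mu^{1+\alpha}/\pi)$. This is the family of samplers discussed
by \citet{huang} and \citet{ghimire}. The velocity $v=b-a\nabla\log\mu$ does not
depend on $\alpha$, so Theorem~\ref{thm:reverse} holds for each of them with the same
proof. We never divided by $a$, so the probability flow ODE ($\alpha=0$) is included.

\section{Conclusion}

We proved that noising and generation are gradient descent and gradient ascent of
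$\KL(\cdot\|\pi)$ by comparing two densities. Positivity gives an inequality between
the law of the sample and the gradient flow, and equality of masses turns it into an
identity. No estimate at infinity is needed, so one argument serves for every noise
distribution, both time directions and every reverse variance.

\appendix

\section{Supplementary Proofs}

\subsection{Uniqueness of the Forward Flow}\label{app:forward}

\begin{proof}[Proof of the second assertion of Theorem~\ref{thm:forward}]
Let $\mu$ be a regular gradient flow of $\KL(\cdot\|\pi)$ with $\mu_s\to\rho$ weakly,
and let $K$ be the kernel of eq.~\eqref{eq:for}. Fix $t\in(0,T)$ and a bounded
continuous $\phi\ge0$. For each noise path, the function
$(s,x)\mapsto\phi(\Phi_{s,t}(x))$, extended by zero off its open domain, is lower
semicontinuous on $[0,t)\times\R^d$. By Fatou's lemma, so is its mean $G(s,x)$. The
portmanteau theorem and Proposition~\ref{prop:main}(ii) give
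\[
\int\phi\,dp_t=\int G(0,\cdot)\,d\rho
\le\liminf_{s\downarrow0}\int G(s,\cdot)\,d\mu_s\le\int\phi\,d\mu_t .
\]
Thus $p_t\le\mu_t$. Both have mass one, so they are equal.
\end{proof}

\subsection{Existence of the Reverse Process}\label{app:exist}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
Let $b$ and $K$ be the drift and kernel of eq.~\eqref{eq:rev}. Since $\mu$ is a
gradient flow of $-\KL(\cdot\|\pi)$, we have $\mu_sK_{s,t}\le\mu_t$ for $s<t$ in $I$.
Start a path from $Y_s\sim\mu_s$, and let $\zeta$ be the time at which it escapes to
infinity. We claim that $\zeta>t$ almost surely.

Suppose first that $\int_s^t\!\int|b|\,d\mu_u\,du<\infty$. We argue as
\citet[Section~8.1]{ags} do for ODEs:
\[
\E\int_s^{t\wedge\zeta}|b(u,Y_u)|\,du
=\int_s^t\!\!\int|b|\,d(\mu_sK_{s,u})\,du
\le\int_s^t\!\!\int|b|\,d\mu_u\,du<\infty .
\]
So $Y$ is almost surely bounded on $[s,t\wedge\zeta)$, which forces $\zeta>t$.

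In general, we use the notation of Proposition~\ref{prop:main}. Eq.~\eqref{eq:ito}
reads $dM=M\,\nabla\log\mu\cdot d\hat N$. Let $Q_n$ be the probability measure with
the bounded density $M_{h\wedge\theta_n}/\mu_t(y)$. By Girsanov's theorem,
\[
\tilde N_r=\hat N_r-\int_0^{r\wedge\theta_n}2\bar\beta_{t-u}\nabla\log\mu_{t-u}(Z_u)\,du
\]
has under $Q_n$ the law that $\hat N$ had originally. Up to time $\theta_n$,
\[
dZ_r=(-b+2\bar\beta\nabla\log\mu)(t-r,Z_r)\,dr+d\tilde N_r
=\beta_{T-t+r}\nabla\log\pi(Z_r)\,dr+d\tilde N_r ,
\]
which is the forward SDE. Hence $\E[M_h;\theta_n>h]/\mu_t(y)=Q_n(\theta_n>h)$ is the
probability that the forward path from $y$ at time $T-t$ stays in $\{|x|<n\}$ through
time $T-s$. Since $X$ does not escape to infinity, this probability tends to $1$ for
$p_{T-t}$-almost every $y$. By eq.~\eqref{eq:density}, $\mu_sK_{s,t}$ has mass one,
which proves the claim.

Thus the path started from $\mu_s$ is a solution on $[s,T)$ with laws $\mu_t$. If
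$0\in I$, take $s=0$. Otherwise, the joint laws of the path and the noise increments
on $[s,T)$ are consistent as $s\downarrow0$, and Kolmogorov's extension theorem gives
a solution on $(0,T)$.
\end{proof}

\section{Details for DDPM}\label{app:ddpm}

Let $\pi=\mathcal N(0,I_d)$, $c_t=\exp(-\int_0^t\beta)$ and $\sigma_t^2=1-c_t^2$.
Eq.~\eqref{eq:for} is linear, and gives $X_t=c_tX_0+\sigma_t\xi_t$ with $\xi_t$
standard Gaussian and independent of $X_0$. Hence
\[
p_t(x)=\int\mathcal N(x;c_tz,\sigma_t^2I_d)\,\rho(dz).
\]

\paragraph{Regularity.}
For $(t,x)$ in a compact set on which $0<c_t<1$ and $\beta$ is continuous, the kernel
and the required derivatives are bounded uniformly in $z$. By dominated convergence,
$p$ is a regular curve for every $\rho$.

\paragraph{Integrability.}
Differentiating gives $\nabla\log p_t(x)=-\E[\xi_t\mid X_t=x]/\sigma_t$, and so
\[
\int|\nabla\log p_t|^2\,dp_t\le\frac{d}{\sigma_t^2},\qquad
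\int|\nabla\log\pi|^2\,dp_t=\E|X_t|^2=c_t^2\,\E|X_0|^2+\sigma_t^2d .
\]
If $\rho$ has a finite second moment, then so does $p_t$, and the $L^2(\mu_\tau)$
norms of the reverse drift and of the velocity are locally bounded on $I$. The flow
is then a locally absolutely continuous curve in Wasserstein space in the sense used
by \citet{ghimire}, and the first case of Appendix~\ref{app:exist} applies.

\paragraph{Endpoint.}
If $\int_0^T\beta=\infty$, then $c_t\to0$ as $t\uparrow T$. So $p_t\to\pi$ pointwise,
and in total variation by Scheff\'e's lemma. Otherwise $c_T>0$, and the
characteristic functions satisfy
$\hat p_T(k)=\hat\rho(c_Tk)\,e^{-\sigma_T^2|k|^2/2}$. This equals $e^{-|k|^2/2}$ for
all $k$ if and only if $\rho=\pi$.

\end{document}
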